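# Multiple Constraint Acquisition with Few Queries in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive acquisition systems alternate between generating examples and having them classified. MultiAcq and MQuAcq shorten this alternation by learning many constraints at a time, but they spend queries on redundant constraints. We show that this waste can largely be avoided.

Fix a finite domain and a finite language of arity at most $r$. Let $n$ be the number of variables and $d$ the non-redundancy of the bias, which is a lower bound on the number of queries. Our learners post partial queries in batches, called rounds.

If the variables fall into a constant number of sorts and no scope contains two variables of one sort, we learn every target with $\tilde O(n^{r/R}d)$ queries in $O(R)$ rounds, for $1\le R\le\log n$. In particular, $\tilde O(d)$ queries and $O(\log n/\log\log n)$ rounds suffice. For the complete bias of any nontrivial language, with no sorts, we use $d\,n^{o(1)}$ queries in $(d/n)\,n^{o(1)}$ rounds. Hence every language that can be learned with $n^{1+o(1)}$ queries can be so learned in $n^{o(1)}$ rounds.

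The learners are randomized and always converge. The bounds hold in expectation, and computation time is not restricted.

## 1 Introduction

A constraint acquisition system builds a model by asking a user to classify partial assignments. It has two costs. One is the number of queries. The other is the number of times it must stop, take the answers into account, and generate new examples. The second cost matters most when many queries can be answered at once, for instance by copies of a simulator.

QuAcq [2] learns one constraint from each negative example. MultiAcq [3] and MQuAcq [1] learn as many as they can. Tsouros and Stergiou [1] report that this cuts the number of complete queries on Sudoku from 659 to 37. They also identify the price. On Boolean equality networks MQuAcq may learn quadratically many constraints, nearly all redundant, whereas QuAcq converges after $O(n\log n)$ queries.

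It is natural to suspect that this price is unavoidable. Whether a constraint is worth learning depends on the constraints learned before it, and a learner that posts a large batch cannot use the answers inside that batch. We therefore ask how few rounds a learner needs when its number of queries has to be nearly optimal.

The benchmark is the non-redundancy $d$ of the bias, since every learner needs at least $d$ queries. For a fixed finite domain and a fixed finite language of arity at most $r$, we obtain randomized learners with the following expected costs. The notation $\tilde O$ hides powers of $\log n$.

| Bias | Queries | Rounds | Result |
|---|---|---|---|
| $O(1)$ sorts, none repeated in a scope | $\tilde O(n^{r/R}d)$ | $O(R)$, for $1\le R\le\log n$ | Theorem 1 |
| complete, $r\ge2$, $d=\tilde O(n^\alpha)$ | $\tilde O(n^{\max(\alpha,\,r-1)})$ | $O(\log^2 n)$ | Theorem 2 |
| complete, any nontrivial language | $d\cdot 2^{O(\sqrt{\log n})}$ | $(d/n)\cdot 2^{O(\sqrt{\log n})}$ | Corollary 1 |

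The first line places no condition on the relations. It rests on the following fact. One can choose about $d$ solutions of the learned network and learn one violated constraint from each, in such a way that the largest number of target constraints violated by any remaining solution is halved.

For complete biases, the last two lines give nearly optimal query counts in very few rounds at both ends of the range: when $d$ is almost linear, and when $d$ grows like $n^\alpha$ with $\alpha\ge r-1$. Between these ends our query count is still nearly optimal, but our bound on the rounds is polynomial. The results concern interaction only, and we do not claim that the queries can be generated in polynomial time.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present and analyse the two algorithms. Section 6 discusses their limits, and Section 7 concludes.

## 2 Related Work

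Partial queries were introduced with QuAcq [2], which was later extended to non-normalized networks [4]. GrowAcq [5] learns on a growing set of variables. FastCA [6] reduces waiting time and asks at most one query per candidate constraint. As far as we know, no round bound has been proved for these systems at a nearly optimal query count.

Bessiere, Carbonnel and Katsirelos [7] bounded the query complexity of a language from below by its non-redundancy, and from above by $O(\log n)$ times its chain length. These two parameters were recently separated [8]. Our bounds use the smaller one. Non-redundancy can grow as $n^\alpha$ for every rational $\alpha\ge1$, and giving each argument of a relation its own sort changes it by a constant factor only [9]. Sorted biases thus display all these growth rates.

Rounds have been studied in neighbouring query models. Angluin and Chen [11] learn a hidden hypergraph of bounded rank in polylogarithmically many rounds. They recover every edge, which here would mean every redundant constraint too. Assadi, Chakrabarty and Khanna [12] give trade-offs between rounds and queries for finding a spanning forest, a problem close to acquiring equality constraints.

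We build on several known ideas. Lemma 2 adapts the method of Brakensiek and Guruswami [10], who combine minimax with the size of a union-closed family in order to sparsify a known network. We use it to choose examples against an unknown one. Lemma 4 is a weak form, with few rounds, of the edge sampler of Dell, Lapinskas and Meeks [13]. Proposition 2 is a net argument in the style of [14, 15]. Lemma 5 is a form of backwards analysis [16], and Lemma 6 resembles the filtering method for maximal matchings [17].

## 3 Background

### 3.1 Vocabulary and Constraint Networks

We fix a finite domain $D$ and a finite language $\Gamma$ of relations of arity at most $r$. Hidden constants, including the powers hidden by $\tilde O$, depend only on $D$ and $\Gamma$. We write $\log$ for the base-2 logarithm. The set $X$ has $n$ variables. We assume that $n$ is large, since otherwise all assignments can be asked.

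The *bias* $B$ is a set of $N=O(n^r)$ constraints on $X$ built from $\Gamma$. It is *complete* if it contains all of them. The *target* $C_T$ is any subset of $B$, not necessarily normalized. We treat scopes as sets of variables. We write $C[Y]$ for the constraints of $C$ whose scope lies in $Y$, $sol(C)$ for the complete assignments that satisfy $C$, and $\kappa_C(e)$ for the constraints of $C$ that reject $e$.

A network is *non-redundant* if each of its constraints is violated by some assignment that satisfies all the others. We write $\mathrm{NRD}(C)$ for the largest size of a non-redundant subset of $C$, and $d=\mathrm{NRD}(B)$.

**Example 1.** Let $B$ consist of all equalities $x=y$ between Boolean variables. Its non-redundant subsets are the forests, so $d=n-1$. A target may nevertheless contain $\binom n2$ constraints, and a single example may violate about half of them.

The next two facts are standard.

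**Lemma 1.** *Let $A\subseteq B$ and $\mathrm{NRD}(A)\le d'$.*

*(a) If a network $C$ implies no constraint of $A$, then there are at most $d'$ solutions of $C$ such that every constraint of $A$ is violated by one of them.*

*(b) There are at most $(N+1)^{d'}$ distinct sets of the form $\bigcup_{e\in E}\kappa_A(e)$ with $E\subseteq D^X$.*

*Proof.* (a) Take an inclusion-minimal set of solutions with this property. Each of them violates a constraint of $A$ that the others satisfy. These constraints form a non-redundant network.

(b) Let $U$ be such a union, and let $A_0$ be a minimal subset of $A\setminus U$ equivalent to $A\setminus U$. Then $A_0$ is non-redundant, so $|A_0|\le d'$. Every $e\in E$ satisfies $A_0$. Hence $U$ consists of exactly those constraints of $A$ that $A_0$ does not imply, and $A_0$ determines $U$. ∎

### 3.2 Interactive Learning in Rounds

The partial query $ASK(e_Y)$ is answered "yes" if $e_Y$ satisfies $C_T[Y]$, and "no" otherwise. We say that $e$ *passes* or *fails* on $Y$ accordingly. A *round* is a batch of queries chosen before any of them is answered.

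A *learner* may be randomized, but it must always return a network $C_L$ with $sol(C_L)=sol(C_T)$. Premature convergence is therefore excluded. Its costs are expectations over its own random choices, for the worst fixed target.

**Proposition 1** (see [7]). *Every learner needs at least $d$ queries.*

*Proof.* The $2^d$ subsets of a largest non-redundant network are pairwise inequivalent. For each choice of random bits, the learner is a binary decision tree that separates them. Their average depth is thus at least $d$. ∎

Our algorithms start with $C_L=\emptyset$ and enlarge it only through the function $Record(S)$, where $|S|\le r$. In one round, this function asks all $O(1)$ assignments on $S$. It then adds to $C_L$ each constraint of $B[S]$ that accepts all the positive ones. Every added constraint is implied by $C_T$, and afterwards $C_T[S]\subseteq C_L$.

We call $Y$ *settled* if $C_L$ implies $C_T[Y]$. Acquisition has converged as soon as $X$ is settled.

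## 4 Multiple Acquisition with Sorted Variables

A bias is *$k$-sorted* if $X$ can be partitioned into $k$ sorts so that no scope contains two variables of the same sort.

### 4.1 Description

A *task* is a tuple $(Z_1,\dots,Z_j)$ of $j\le r$ disjoint nonempty sets of variables, with union $Z$, that has the following property. Every constraint of $C_T[Z]$ not implied by $C_L$ has exactly one variable in each $Z_i$.

For $e\in sol(C_L)$, let $H(e)\subseteq Z_1\times\dots\times Z_j$ be the set of scopes of the constraints of $C_T[Z]$ that $e$ violates. For sets $Y_i\subseteq Z_i$, the example $e$ fails on $Y_1\cup\dots\cup Y_j$ exactly when $H(e)$ meets the box $Y_1\times\dots\times Y_j$.

Number the variables from $0$ to $n-1$, and let $\mathcal P=\{2^{-i}:0\le i\le\lceil\log n\rceil+1\}$. A *$p$-random subset* keeps each element independently with probability $p$. The first function tries to locate one member of $H(e)$.

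> **Algorithm 1:** $SampleScope(e)$
>
> For $i=1,\dots,j$:
> 1. Choose $p_i,\dots,p_j$ independently and uniformly from $\mathcal P$. For $h\ge i$, let $Y_h$ be a $p_h$-random subset of $Z_h$.
> 2. For all bit positions $t$ in parallel, ask $e$ on $\{u_1,\dots,u_{i-1}\}\cup\{v\in Y_i:\text{bit }t\text{ of }v\text{ is }1\}\cup Y_{i+1}\cup\dots\cup Y_j$.
> 3. Let $u_i\in Z_i$ be the variable whose 1-bits are the positions answered "no". If there is none, take any $u_i\in Z_i$.
>
> Return $\{u_1,\dots,u_j\}$.

The second function applies it to many examples at once. The distribution $\mu$ and the number $M$ are specified in the proof of Proposition 2. The learner can compute both without queries.

> **Algorithm 2:** $Settle(Z_1,\dots,Z_j;R)$
>
> Repeat $R$ times, stopping if $sol(C_L)=\emptyset$:
> 1. Compute the distribution $\mu$ on $sol(C_L)$ and draw $M$ independent examples from it.
> 2. Run $SampleScope$ on all of them in parallel.
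> 3. Run $Record$ on all returned sets in parallel.

### 4.2 Analysis

Fix a task. Put $A=B[Z]$ and $b=\mathrm{NRD}(A)\log(N+1)$. If $\mathrm{NRD}(A)=0$ there is nothing to learn, so assume $b\ge1$.

Let $\mathcal S=sol(C_L)\ne\emptyset$. A set $Q\subseteq A$ is *shattered* if each of its subsets equals $\kappa_Q(e)$ for some $e\in\mathcal S$. The key lemma gives a distribution on examples under which the rarely violated constraints contain no large shattered set.

**Lemma 2.** *For every integer $K\ge1$ there is a distribution $\mu_K$ on $\mathcal S$ such that every shattered set of more than $5b/K$ constraints contains one that $e\sim\mu_K$ violates with probability at least $1/(16K)$.*

*Proof.* Let $h=\lfloor5b/K\rfloor+1$. Subsets of shattered sets are shattered, so it suffices to treat sets of size $h$.

Suppose that the lemma fails. Then for every distribution on $\mathcal S$, some shattered $h$-set $Q$ has $\mathbb E_e|\kappa_Q(e)|<h/(16K)$. By the minimax theorem, there is a distribution $\pi$ on shattered $h$-sets such that
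$$\mathbb E_{Q\sim\pi}|\kappa_Q(e)|<\frac{h}{16K}\qquad\text{for all }e\in\mathcal S.$$

Draw $Q_1,\dots,Q_K$ independently from $\pi$, and independent uniform subsets $V_i\subseteq Q_i$. Choose $e_i\in\mathcal S$, as a function of $(Q_i,V_i)$, with $\kappa_{Q_i}(e_i)=V_i$. Call a pair $(i,c)$ with $c\in Q_i$ *masked* if $e_{i'}$ violates $c$ for some $i'\ne i$.

Since $e_{i'}$ is independent of $Q_i$, the expected number of masked pairs is below $Kh/16$. By Markov's inequality and averaging, we can fix $Q_1,\dots,Q_K$ so that at least $2^{Kh-1}$ sequences $(V_1,\dots,V_K)$ produce at most $Kh/8$ masked pairs.

Let $U=\bigcup_i\kappa_A(e_i)$. Since $V_i\subseteq U$, the sequence is determined by $U$ together with the set of pairs $(i,c)$ such that $c\in(Q_i\cap U)\setminus V_i$. All these pairs are masked.

By Lemma 1(b) there are at most $2^b$ choices for $U$. The binary entropy of $1/8$ is below $0.55$, so there are at most $2^{0.55Kh}$ choices for the set of pairs. Thus $Kh-1\le b+0.55Kh$, which gives $0.45Kh\le2b$. This contradicts $Kh>5b$. ∎

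We turn to $SampleScope$. For $p\in\mathcal P^j$, a *$p$-random box* is a product of independent $p_i$-random subsets.

**Lemma 3.** *Let $G\subseteq Z_1\times\dots\times Z_j$ be nonempty, where $j\ge0$. There is $p\in\mathcal P^j$ with $\prod_ip_i\le(2|\mathcal P|)^{j^2}/|G|$ such that a $p$-random box meets $G$ with probability at least $2^{-j}$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $u\in Z_1$ let $G_u=\{w:(u,w)\in G\}$. Apply the induction hypothesis to each nonempty $G_u$, and group the variables $u$ by the resulting vector.

Some group $W$, with vector $(p_2,\dots,p_j)$, has $\sum_{u\in W}|G_u|\ge|G|/|\mathcal P|^{j-1}$. Each term of this sum is at most $(2|\mathcal P|)^{(j-1)^2}/(p_2\cdots p_j)$. Choosing $p_1\in\mathcal P$ with $1/|W|\le p_1<2/|W|$ gives the bound on the product.

The first side of the box meets $W$ with probability at least $1/2$. If it contains $u\in W$, the other sides meet $G_u$ with probability at least $2^{-(j-1)}$. ∎

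**Lemma 4.** *$SampleScope(e)$ uses $O(\log n)$ queries in at most $r$ rounds. It returns each member of $H(e)$ with probability at least $1/(\theta|H(e)|)$, where $\theta=(\log n)^{O(1)}$.*

*Proof.* The costs are immediate. Let $H=H(e)$, and fix $u\in Z_1$ with $H_u\ne\emptyset$. In the first iteration, call $v\in Z_1$ *live* if $H_v$ meets $Y_2\times\dots\times Y_j$. If $u$ is the only live variable of $Y_1$, the answers spell out $u$.

With probability $|\mathcal P|^{-(j-1)}$, the vector $(p_2,\dots,p_j)$ is the one that Lemma 3 gives for $H_u$. In that case $u$ is live with probability at least $2^{-(j-1)}$. Also, the expected number of live variables is at most
$$|H|\,p_2\cdots p_j\le a:=(2|\mathcal P|)^{r^2}|H|/|H_u|.$$
By Markov's inequality, with probability at least $2^{-j}$ the variable $u$ is live and the number $m$ of live variables is at most $2^ja$.

Given this, with probability $1/|\mathcal P|$ we have $1/(4m)<p_1\le1/(2m)$. Then $u$ is the only live variable of $Y_1$ with probability at least $p_1(1-mp_1)\ge1/(8m)$. Altogether,
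$$\Pr[u_1=u]\ge\frac{|H_u|}{|H|\,(\log n)^{O(1)}}.$$
Given $u_1=u$, the remaining iterations run the same procedure on $H_u$. Along a fixed member of $H$, the ratios multiply to $1/|H|$. ∎

**Proposition 2.** *For $1\le R\le\log n$, $Settle$ uses $\tilde O(n^{r/R}\,\mathrm{NRD}(B[Z]))$ queries in at most $(r+1)R$ rounds. It settles $Z$ with probability at least $1-n^{-2r}$.*

*Proof.* Let $K$ range over the powers of two $1,2,\dots,K^*$, where $5b<K^*\le10b$. There are $J=O(\log n)$ such values. Let $\mu$ be the average of the distributions $\mu_K$. Put $\varphi=2n^{r/R}$ and
$$M=\Big\lceil160\,J^2\varphi\,\theta\,b\,\ln\big((N+1)JRn^{2r}\big)\Big\rceil.$$
The bounds on queries and rounds follow.

Suppose that $|H(e)|\le\sigma$ for all $e\in\mathcal S$ at the start of an iteration. We show that, with probability at least $1-1/(Rn^{2r})$, every solution left at its end has $|H(e)|\le\sigma/\varphi$. This suffices, because we may start from $\sigma=n^r$, and $n^r/\varphi^R<1$.

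*Layers.* Let $c\in A$ be violated by some member of $\mathcal S$. Either all members violate $c$, or $\{c\}$ is shattered. In both cases $e\sim\mu_{K^*}$ violates $c$ with probability at least $1/(16K^*)$. Place $c$ in the layer $A_K$, where $K$ is the least value for which $e\sim\mu_K$ violates $c$ with probability at least $1/(16K)$.

For $K\ge2$, Lemma 2 applied to $K/2$ shows that $A_K$ has no shattered subset of size above $10b/K$. The Sauer–Shelah lemma [18] states that a family of subsets of an $N$-set that shatters no set of size above $v$ has at most $(N+1)^v$ members. So there are at most $(N+1)^{10b/K}$ *traces* $\kappa_{A_K}(e)$ with $e\in\mathcal S$. For $K=1$ the same bound follows from Lemma 1(b).

*Heavy traces.* Call a trace *heavy* if its target constraints have at least $\sigma/(\varphi J)$ distinct scopes. Every $e\in\mathcal S$ with $|H(e)|>\sigma/\varphi$ has a heavy trace in some layer. If one of those scopes is recorded, $e$ is no longer a solution of $C_L$.

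Fix a heavy trace in $A_K$, and a target constraint $c$ in it with scope $S$. An example drawn from $\mu$ violates $c$ with probability at least $1/(16KJ)$. When it does, $SampleScope$ returns $S$ with probability at least $1/(\theta\sigma)$. Different scopes give disjoint events. So each draw returns one of the scopes in question with probability at least $1/(16KJ^2\varphi\theta)$.

The probability that some heavy trace is missed by all $M$ draws is therefore at most
$$\sum_K(N+1)^{10b/K}\exp\!\Big(-\frac{M}{16KJ^2\varphi\theta}\Big)\le\sum_K\big(JRn^{2r}\big)^{-10b/K}\le\frac1{Rn^{2r}}.\qquad∎$$

The parameter $K$ cancels in the last display. A layer that is violated $K$ times less often has $K$ times fewer bits in its traces, so a single sample of size about $d$ serves all layers.

**Theorem 1.** *Let $B$ be a $k$-sorted bias and let $1\le R\le\log n$ be an integer. There is a learner for $B$ that uses $\tilde O(k^rn^{r/R}d)$ queries and $O(R)$ rounds in expectation. For constant $k$, $\tilde O(d)$ queries and $O(\log n/\log\log n)$ rounds suffice.*

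*Proof.* For $j=1,\dots,r$ in turn, run $Settle$ in parallel on all sets of $j$ sorts. If the earlier calls succeeded, each such set is a task. Constraints added by a parallel call only remove solutions, so Proposition 2 still applies. All calls succeed with probability at least $1-O(n^{-r})\ge1/2$.

Now apply Lemma 1(a) to the constraints of $B$ that $C_L$ does not imply, and ask the resulting solutions in one round. There are at most $d$ of them. All answers are "yes" if and only if $X$ is settled. If some answer is "no", start again. The expected number of attempts is at most two.

For the last claim take $R=\lceil\log n/\log\log n\rceil$. ∎

Tasks also occur in biases that have no sorts.

**Theorem 2.** *Let $r\ge2$, and suppose that the complete bias of $\Gamma$ on $s$ variables has non-redundancy $O(s^\alpha(\log 2s)^{O(1)})$. Then the complete bias on $n$ variables has a learner that uses $\tilde O(n^{\max(\alpha,r-1)})$ queries and $O(\log^2n)$ rounds in expectation.*

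*Proof.* Halve $X$ repeatedly. At depth $i$ there are at most $2^i$ blocks, each of size at most $\lceil n/2^i\rceil$. Working upwards, we settle every union of at most $r-1$ blocks of depth $i$. At the bottom the blocks are single variables, and $O(n^{r-1})$ calls to $Record$ suffice.

Suppose that depth $i+1$ is done, and consider a union of at most $r-1$ blocks of depth $i$. A target constraint on this union that is not yet implied must meet $r$ of their children, with one variable in each. Any $r$ of these children form a task.

Depth $i$ thus needs $O(2^{i(r-1)})$ tasks, each on $O(n/2^i)$ variables. We run them in parallel with $R=\lfloor\log n\rfloor$. This takes $O(\log n)$ rounds and $\tilde O(2^{i(r-1)}(n/2^i)^\alpha)$ queries. Sum over $i$, then verify and repeat as in Theorem 1. ∎

## 5 Multiple Acquisition without Sorts

Without sorts, a query on the sides of a box also sees constraints that have two variables in the same side, and Lemma 4 no longer applies. Our second algorithm instead arranges that every scope it locates belongs to a small set fixed in advance.

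Throughout this section, $\lambda\ge1$ is a number such that
$$\mathrm{NRD}(B[Y])\le\lambda|Y|\qquad\text{for all }Y\subseteq X.\tag{1}$$
We put $F=2^{\lceil\sqrt{\log n}\rceil}$ and $g=2F\ln(N+1)$, and we assume $N\ge1$.

### 5.1 Description

To settle a set $Y$, the algorithm first settles a small random subset $O$. It then extends the result to all of $Y$ except for a few postponed variables. These are forced into $O$ on the next attempt. In all three functions, $s=|Y|$.

> **Algorithm 3:** $Solve(Y)$
>
> If $s\le F^2$, run $Record$ on all sets of at most $r$ variables of $Y$ and return.
>
> Otherwise set $P=\emptyset$ and repeat $r+1$ times:
> 1. Give each $v\in Y$ an independent *level* $\ell(v)$, equal to $i\ge0$ with probability $(1-1/F)F^{-i}$. Add 1 to the level of each $v\in P$. Let $O=\{v:\ell(v)\ge1\}$. Redraw until $|O\setminus P|\le2s/F$.
> 2. Call $Solve(O)$.
> 3. Set $P\leftarrow P\cup Extend(Y,O)$.

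During a call to $Extend$, a constraint of $B[Y]$ is *open* if all of the following hold:

- $C_L$ does not imply it;
- it rejects no query that was answered "yes";
- it contains no variable postponed in this call.

Let $\mathcal A$ be the current set of open constraints. It can only shrink during the call.

> **Algorithm 4:** $Extend(Y,O)$
>
> Repeat the following *epoch*:
> 1. While some $v\in Y\setminus O$ lies in more than $g|\mathcal A|/s$ open constraints, postpone $v$.
> 2. If $|\mathcal A|<\lambda s$, run $Record$ on the scopes of all open constraints and return the set of postponed variables.
> 3. Choose a batch $E$ of at most $4s$ solutions of $C_L$ as in Lemma 7, and call $Sweep(E)$.

$Sweep$ locates scopes by probes. A *probe* of $e$ on $W\subseteq Y\setminus O$ first orders $O\cup W$. The variables of $O$ come first, by decreasing level, and those of $W$ follow in uniformly random order. A set $S$ *precedes* a set $S'$ if the last variable of their symmetric difference lies in $S'$. Assuming that $e$ fails on $O\cup W$, the probe returns the first scope of a constraint of $C_T[O\cup W]$ that $e$ violates.

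This scope is found with $O(\log n)$ queries, much as in $FindScope$ [2]. Start from $S=\emptyset$. While $e$ passes on $S$, find by binary search the shortest prefix $\Pi$ of the order such that $e$ fails on $\Pi\cup S$, and add the last variable of $\Pi$ to $S$.

> **Algorithm 5:** $Sweep(E)$
>
> Set $W=Y\setminus O$ and repeat:
> 1. Ask each $e\in E$ on $O\cup W$. If all pass, run $Record$ on all scopes found in this call and return.
> 2. Make $2^{r+3}s$ independent probes on $W$ in parallel, each of a uniformly chosen failing example.
> 3. Remove from $W$ all variables of the returned scopes.

Since $O$ is settled, every example of $E$ passes on $O$.

### 5.2 Analysis

We first bound the set of scopes that probes can return. Let $\mathbf k=\{k_1,\dots,k_j\}$ be a multiset of levels. Let $\mathcal F_{\mathbf k}(\ell)$ be the family of $j$-subsets of $Y$ that can be listed as $u_1,\dots,u_j$ with $\ell(u_i)>k_i$ for all $i$.

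A set $S\in\mathcal F_{\mathbf k}(\ell)$ is *isolated for $(\ell,\mathbf k)$* if some assignment violates a target constraint with scope $S$, and none whose scope is another member of $\mathcal F_{\mathbf k}(\ell)$.

Write $\ell+1_S$ for the levels obtained by adding 1 on $S$. A set $S$ is *pivotal* if it is isolated for $(\ell+1_S,\mathbf k)$, where $\mathbf k$ is the multiset of levels of $S$ under $\ell$. This notion depends only on $C_T$, $Y$ and $\ell$.

**Lemma 5.** *Every scope returned by a probe is pivotal. The expected number of pivotal sets is $O(\lambda s(F\log n)^r)$.*

*Proof.* Suppose that a probe of $e$ returns $S$, with multiset of levels $\mathbf k$. Clearly $S\in\mathcal F_{\mathbf k}(\ell+1_S)$. Let $S'$ be another member of this family, listed as in the definition. The variable in position $i$ has $\ell$-level at least $k_i$, and more than $k_i$ if it lies outside $S$. In particular $S'\subseteq S\cup O$.

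We claim that $S'$ precedes $S$. If not, the last variable $w$ of the symmetric difference lies in $S'\setminus S$. Let $m$ be the number of positions $i$ with $k_i<\ell(w)$. Then $S$ has exactly $m$ variables of level below $\ell(w)$. They come after $w$ in the order, so they belong to $S'$ as well. Each of them occupies one of those $m$ positions in the listing of $S'$, and so does $w$. This is impossible.

Since the probe returned $S$, the example $e$ violates no target constraint with scope $S'$. Hence $S$ is pivotal.

For the count, we first ignore the redrawing of levels. For each $\ell$ and $\mathbf k$, the isolated sets give a non-redundant subset of $B[Y]$, with one constraint per set. By (1) there are at most $\lambda s$ of them.

The map $\ell\mapsto\ell+1_S$ is injective and multiplies probabilities by $F^{-|S|}$. Therefore
$$\Pr[S\text{ is pivotal with levels }\mathbf k]\le F^r\,\Pr[S\text{ is isolated for }(\ell,\mathbf k)].$$
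Summing over $S$ gives at most $F^r\lambda s$ for each $\mathbf k$.

There are $O(\log^rn)$ multisets with at most $r$ entries, all at most $\lceil r\log n\rceil$. A variable has a higher level with probability at most $n^{-r}$, so the sets containing such a variable contribute $O(1)$. Finally, a draw of levels is accepted with probability at least $1/2$, by Markov's inequality. So redrawing at most doubles the expectation. ∎

**Lemma 6.** *A call to $Sweep$ uses $O(s\log^3n)$ queries and $O(\log^3n)$ rounds in expectation.*

*Proof.* An iteration takes $O(s\log n)$ queries and $O(\log n)$ rounds. We show that the expected number of iterations is $O(\log^2n)$.

For $e\in E$, let $f_W(p)$ be the probability that $e$ fails on the union of $O$ and a $p$-random subset of $W$. Then $f_W(p)\le sp$. Moreover $f_W(2p)\le2^rf_W(p)$, because a violated scope survives a random halving with probability at least $2^{-r}$.

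Let $j(e)$ be the least $j\ge0$ with $f_W(2^{-j})\le1/2$. It is at most $j^*=\lceil\log2s\rceil$, and it cannot grow when $W$ shrinks. It is positive exactly when $e$ fails on $O\cup W$.

Consider an iteration that replaces $W$ by $W'$. For a failing $e$, let $\beta_e$ be the probability that a fresh probe of $e$ on $W$ returns a scope meeting $W'$. Generate its order by independent uniform labels in $[0,1]$, and put $p=2^{-j(e)}$. The variables of $W$ with label below $p$ form a $p$-random subset $V$, and $O\cup V$ is a prefix of the order.

The events "$e$ fails on $O\cup(V\cap W')$" and "$e$ passes on $O\cup(V\setminus W')$" are independent. The second has probability at least $1/2$. If both occur, the returned scope meets $W'$. Hence
$$\beta_e\ge\tfrac12f_{W'}(p)\ge2^{-r-1}f_{W'}(2p).$$
So $j(e)$ decreases whenever $\beta_e\le2^{-r-2}$.

Let $\rho_v$ be the probability that one probe of step 2 returns a scope containing $v$, and let $m=2^{r+3}s$. The average of $\beta_e$ over the failing examples is at most $\sum_{v\in W'}\rho_v$. The expectation of this sum is
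$$\sum_{v\in W}\rho_v(1-\rho_v)^m\le s/m=2^{-r-3}.$$
So, in expectation, $j(e)$ decreases for at least half of the failing examples.

The potential $\sum_ej(e)$ starts at no more than $4sj^*$, and each iteration multiplies its expectation by at most $1-1/(2j^*)$. It therefore reaches zero after $O(\log^2n)$ iterations in expectation. ∎

The next lemma ensures that an epoch which finds few scopes closes many open constraints.

**Lemma 7.** *At step 3 of $Extend$ there is a set $E$ of at most $4s$ solutions of $C_L$ with the following property. For every $\Sigma\subseteq Y\setminus O$ with $|\Sigma|\le s/(2g)$, at least $|\mathcal A|/(4\lambda)$ open constraints avoid $\Sigma$ and are violated by a member of $E$.*

*Proof.* By Lemma 1(a) and (1), at most $\lambda s$ solutions of $C_L$ together violate all open constraints. Assign each open constraint to one of these solutions that violates it. Split the constraints assigned to each solution into as few chunks as possible of size at most
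$$z=\lceil|\mathcal A|/(\lambda s)\rceil\le2|\mathcal A|/(\lambda s).$$
This gives at most $2\lambda s$ chunks. Select each chunk independently with probability $1/\lambda$, and let $E$ consist of the solutions of the selected chunks. With probability at least $1/2$, $|E|\le4s$.

Fix $\Sigma$. By step 1, at least $|\mathcal A|/2$ open constraints avoid $\Sigma$. The number of these that lie in selected chunks is a sum of independent variables in $[0,z]$. Its mean is at least $|\mathcal A|/(2\lambda)\ge zs/4$. By the Chernoff bound, it falls below half its mean with probability at most $\exp(-s/32)$.

Since $g\to\infty$ with $n$, there are $2^{o(s)}$ choices of $\Sigma$. As $s>F^2$, a union bound shows that both requirements hold with positive probability. ∎

**Proposition 3.** *$Extend(Y,O)$ returns a set $P'\subseteq Y\setminus O$ with $|P'|\le s/F$, and $Y\setminus P'$ is then settled. In expectation over the levels and the probes, it uses $\tilde O(\lambda F^{r+1}s)$ queries and $\tilde O(\lambda F^{r+1})$ rounds.*

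*Proof.* A target constraint never rejects a positive query. So when step 2 ends the call, each constraint of $C_T[Y\setminus P']$ is either implied or open, and the open ones are recorded. Thus $Y\setminus P'$ is settled.

Each postponement removes more than a fraction $g/s$ of the nonempty set $\mathcal A$. Hence $|P'|\le1+(s/g)\ln N\le s/F$.

Let $\Sigma$ be the set of variables that $Sweep$ removes from $W$ in a given epoch. There are two cases.

- **$|\Sigma|\le s/(2g)$.** All examples of the batch pass on $Y\setminus\Sigma$. By Lemma 7, the set $\mathcal A$ loses at least a fraction $1/(4\lambda)$ of its members. There are $O(\lambda\log n)$ such epochs.
- **$|\Sigma|>s/(2g)$.** The probes return more than $s/(2gr)$ distinct scopes. None was recorded in an earlier epoch, because the batch consists of solutions of $C_L$. By Lemma 5, the expected number of such epochs is $O(g\lambda(F\log n)^r)=\tilde O(\lambda F^{r+1})$.

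Lemma 6 bounds the expected cost of each epoch, whatever the history. The final step adds $O(\lambda s)$ queries and one round. ∎

**Theorem 3.** *For every bias that satisfies (1), $Solve(X)$ is a learner that uses $\lambda n\cdot2^{O(\sqrt{\log n})}$ queries and $\lambda\cdot2^{O(\sqrt{\log n})}$ rounds in expectation.*

*Proof.* *Correctness.* We show by induction that $Solve(Y)$ settles $Y$. This is clear when $s\le F^2$. Otherwise, the $r+1$ sets returned by $Extend$ are pairwise disjoint, because $P\subseteq O$ in every attempt. A scope has at most $r$ variables, so it avoids one of these sets. By Proposition 3, every target constraint on that scope is implied by $C_L$.

*Cost.* We always have $|O|\le(r+2)s/F\le s/\sqrt F$. The recursion thus has depth at most $2\sqrt{\log n}$, and it makes at most $(r+1)^{2\sqrt{\log n}+1}$ calls. A call with $s\le F^2$ uses $O(F^{2r})$ queries in one round. The other calls are bounded by Proposition 3. Since $F=2^{O(\sqrt{\log n})}$, the result follows. ∎

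Call $\Gamma$ *nontrivial* if it contains a relation that is neither empty nor full.

**Corollary 1.** *The complete bias of a nontrivial language has a learner that uses $d\cdot2^{O(\sqrt{\log n})}$ queries and $(d/n)\cdot2^{O(\sqrt{\log n})}$ rounds in expectation. If some learner for this bias uses $n^{1+o(1)}$ queries, in any number of rounds, then one uses $n^{1+o(1)}$ queries in $n^{o(1)}$ rounds.*

*Proof.* Let $d(s)$ be the non-redundancy of the complete bias on $s$ variables. Deleting one constraint from a non-redundant network leaves a satisfiable non-redundant network. Disjoint copies of such a network are again non-redundant. Hence $d\ge\lfloor n/s\rfloor(d(s)-1)$, and (1) holds with $\lambda=1+2d/n$.

Disjoint copies of one nontrivial constraint show that $d\ge\lfloor n/r\rfloor$. So $\lambda=O(d/n)$, and Theorem 3 gives the first claim. For the second, Proposition 1 gives $d\le n^{1+o(1)}$. ∎

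## 6 Discussion

### 6.1 On the need for adaptivity

For a bias with a constant number of sorts, Theorem 1 comes within a factor $n^\varepsilon$ of the optimum in $O(1/\varepsilon)$ rounds. A single round cannot do this. The following bound parallels the non-adaptive bound for connectivity in [12].

**Proposition 4.** *Let $B$ consist of the equalities between two sorts of $m$ Boolean variables each, so that $d<2m$. Every one-round learner for $B$ asks at least $m^2/2$ queries.*

*Proof.* Fix the random bits of the learner. Colour the variables with two colours uniformly at random, and let $C$ consist of the monochromatic equalities of $B$. Let $c$ be a uniform member of $B$. With probability $1/2$, the colouring is a solution of $C$ that violates $c$. Some query must then separate $C$ from $C\cup\{c\}$.

The equalities violated by a query form at most two complete bipartite graphs. The query separates the two networks only if $c$ lies in one of these graphs and that graph has no monochromatic edge. For sides of sizes $a,a'\ge1$, this has probability $aa'2^{1-a-a'}/m^2\le1/(2m^2)$. So each query separates the networks with probability at most $1/m^2$. ∎

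We do not know whether the trade-off of Theorem 1 is tight for larger $R$. We have also not proved that every complete bias can be learned with $\tilde O(d)$ queries in polylogarithmically many rounds. The main open range is non-redundancy $n^\alpha$ with $1<\alpha<r-1$.

### 6.2 On query generation

Lemmas 1(a), 2 and 7 involve choices among the solutions of $C_L$, and computing them may take exponential time. Still, an attempt of the learner of Theorem 1 generates new solutions only $O(R)$ times.

Lemma 2 also suggests an objective for choosing a batch. The heuristics $max$ and $max_B$ of [1] try to make each example violate many candidates. Our analysis asks instead that the candidates which the batch rarely violates admit few violation patterns. We have not tested this objective experimentally.

## 7 Conclusion

Learning many constraints at a time does not force a learner to pay for the redundant ones. Over a fixed finite domain and language, a bias with a constant number of sorts can be acquired within a polylogarithmic factor of the optimal query count in $O(\log n/\log\log n)$ rounds. The complete bias of any nontrivial language can be acquired within a factor $n^{o(1)}$ of the optimum in $(d/n)\,n^{o(1)}$ rounds. It remains to determine the number of rounds for unsorted biases of intermediate non-redundancy, and to identify the languages for which such batches can be generated efficiently.
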